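# PREFERENCE QUERIES THAT ATTAIN THE BEST ACHIEVABLE COVERAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Error bounds for offline-to-online preference learning depend on the query rule through a coverage constant that is assumed rather than controlled. We give a query rule under which the usual Bradley–Terry estimator has squared prediction error $O(C^\star\log(M/\delta)/n)$. Here $n$ is the number of labels, $M$ is a covering number of the model class, and $C^\star$ is an explicit constant that involves no query rule. For fixed candidate and target distributions, $C^\star$ is at most the coverage constant of *every* rule, including rules that know those distributions. Our rule knows none of them, makes one pass over the candidates, and needs no linearity, eluder dimension or reward bound. A version of the guarantee holds when the candidate distribution changes arbitrarily with the policy. For classes of $M$ preference functions, we prove a lower bound that matches up to an absolute constant for every offline distribution, candidate distribution and atomless target.

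## 1 INTRODUCTION

In preference-based reinforcement learning, a reward model is fitted to comparisons of trajectory segments and then used to train a policy. The offline-to-online version starts from $n_{\rm off}$ labeled comparisons. Each online round presents $N_c$ candidates, of which $K$ may be labeled, until $n_{\rm on}$ further labels have been spent.

Anonymous (2026) analyze this protocol for their algorithm APOLLO. With $n=n_{\rm off}+n_{\rm on}$, their Theorem 1 bounds the squared preference error under a target distribution $\rho_{\rm on}$ by

$$\tilde O\Big(C_{\rm cov}(U)\sqrt{(d_{\rm eff}+\log(1/\delta))/n}\Big),$$

where $d_{\rm eff}$ is a covering dimension and $C_{\rm cov}(U)$ bounds the density ratio of $\rho_{\rm on}$ to the training distribution produced by the rule $U$. Known likelihood arguments remove the square root (Proposition 1), but they leave $C_{\rm cov}(U)$ untouched. This constant can be infinite, and Anonymous (2026) leave unproved whether their rule makes it smaller than random querying does. We therefore ask: ***Can one query rule, knowing none of the distributions involved, always earn the guarantee of the rule with the best coverage?***

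For fixed distributions it can, up to an absolute constant. Our contributions are:

(i) **Query rule.** The *exposure rule* favors pairs of models that have often disagreed on unlabeled target comparisons but rarely on queried ones (Section 4).

(ii) **Analysis.** Theorem 1 bounds the error of the same estimator by

$$O\Big(C^\star\,\frac{d_{\rm eff}\log(C_0n)+\log(8/\delta)}{n}\Big),$$

where $C_0$ is the covering constant of the class. For fixed distributions, $C^\star\le\inf_U C_{\rm cov}(U)$ (Lemma 1). The theorem also allows drifting distributions, and Proposition 2 allows dependent candidates at the cost of a factor $K$.

(iii) **Optimality.** Theorem 2 shows that $C^\star$ determines the minimax error for each triple of offline, candidate and atomless target distributions. Its construction also separates the actual errors of our rule and random querying by a factor of order $N_c/K$.

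(iv) **Limits.** No rule can match the best coverage without information about the target, or match the best coverage in hindsight under drift (Proposition 3).

## 2 RELATED WORK

**Likelihood bounds under coverage.** Fast Hellinger rates for maximum likelihood are classical (Zhang, 2006) and extend to adaptive data (Agarwal et al., 2020). Zhan et al. (2024) combine them with coverage for preference learning with general classes. These results take the data distribution as given. Our Proposition 1 and the likelihood estimates in our proofs follow them.

**Active preference learning.** Ji et al. (2025) and Zhao & Jun (2026) study query selection for linear models. Sekhari et al. (2023) treat general classes through the eluder dimension. Kim et al. (2026) study how on-policy updates improve coverage, whereas we study what selection from the pools can achieve.

**Design with offline data or streams.** Near-optimal designs are known for regular parametric likelihoods (Chaudhuri et al., 2015), linear selective sampling (Camilleri et al., 2021), and linear MDPs with offline data (Wagenmaker & Pacchiano, 2023). Competing with the best data distribution is the idea behind coverability (Xie et al., 2023), which Tan & Xu (2024) combine with offline data. Coverability concerns all policies at once. Our constant concerns one target and accounts for what the pools can supply.

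**Competitive active learning.** Zhou et al. (2025) are polynomially competitive for logistic regression on a known finite domain. Foster et al. (2023) characterize interactive learning up to an estimation complexity of the model class. In our problem, known distributions would allow one to compute a best design and apply Proposition 1. To our knowledge, no earlier rule attains the resulting bound for general classes when the offline and candidate distributions are unknown and unrestricted.

**Potential functions.** Weighting pairs of hypotheses is an established device (Golovin et al., 2010; Tosh et al., 2022). We borrow greedy control of a high power of the loads from Awerbuch et al. (1995), and the comparison of a greedy step with an unknown stochastic optimum from Devanur et al. (2011).

## 3 BACKGROUND

**Preferences and the Bradley–Terry model.** A comparison $z=(\sigma^A,\sigma^B)$ receives a label $y\in\{0,1\}$. A preference function $p$ maps comparisons to $[0,1]$, and we write $p(1|z)=p(z)$ and $p(0|z)=1-p(z)$. A Bradley–Terry (BT) model with segment utility $\bar R_\phi$ has $p_\phi(z)=\mathrm{sigmoid}(\bar R_\phi(\sigma^A)-\bar R_\phi(\sigma^B))$. We allow any class $\mathcal P$ of preference functions. The *disagreement* of $f$ and $g$ is their squared Hellinger distance

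$$a_{fg}(z)=1-\sum_{y}\sqrt{f(y|z)\,g(y|z)}\in[0,1].$$

For a measure $\mu$, we abbreviate $\int a\,d\mu$ to $\mu(a)$.

**Problem setting.** The offline comparisons are i.i.d. from $\rho_{\rm off}$. There are $T\ge1$ online rounds, so $n_{\rm on}=KT$, and we put $r=N_c/K\ge1$. Each candidate can be labeled at most once. Round $t$ has a candidate distribution $P_t$ and a target distribution $\rho_t$. In the *on-policy* case, $\rho_t=P_t$.

The estimator $\hat p$ maximizes the likelihood of all $n$ labels over $\mathcal P$. Its error is

$$\mathrm{err}(\hat p)=\mathbb E_{z\sim\rho_{\rm on}}|\hat p(z)-p^\star(z)|^2,\qquad \rho_{\rm on}=\frac1T\sum_{t=1}^T\rho_t,$$

where $p^\star$ is the true preference function. We say the distributions are *fixed* if $P_t=P$ and $\rho_t=\rho_{\rm on}$ for deterministic $P$ and $\rho_{\rm on}$ that depend neither on the rule nor on $p^\star$.

## 4 THE EXPOSURE QUERY RULE

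The rule takes a finite cover $F\subseteq\mathcal P$ of size $M$ (Assumption 3) and a confidence level $\delta\in(0,1)$. Throughout,

$$b=\log(8M/\delta)\ge2.$$

**Offline initialization.** Let $V$ consist of the $f\in F$ whose offline log-likelihood is within $5b$ of the maximum over $F$.

**Candidate pool.** Split each pool by position into $K$ disjoint blocks of $\lfloor r\rfloor$ candidates, ignoring any remainder. Number the blocks $i=1,\dots,n_{\rm on}$ across rounds. One comparison $z_i$ is queried from block $i$.

**Probes.** Each block comes with $u$ unlabeled *probes* from the current target. In the on-policy case the probes are the members of the block, so $u=\lfloor r\rfloor$ and no extra data are needed. For other targets we use $u=\lceil n/n_{\rm on}\rceil$ *separate* probes per block, at most $2n$ in total.

**Exposure and evidence.** For $f,g\in F$, define

$$S_i(f,g)=\sum_{j\le i}\ \sum_{\text{probes }z\text{ of block }j}a_{fg}(z),\qquad H_i(f,g)=\sum_{j\le i}a_{fg}(z_j).$$

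The exposure $S_i$ measures how much the difference between $f$ and $g$ matters on the target. The evidence $H_i$ measures how well the online queries can distinguish them.

**Query selection.** Query the first member of block $i$ that maximizes

$$U_i(z)=\sum_{f,g\in V}S_{i-1}(f,g)^{\,b}\;e^{-H_{i-1}(f,g)}\;a_{fg}(z).\tag{1}$$

The score reads no online label, so the $K$ queries of a round can be submitted together.

**Why does the rule find gaps in coverage?** Members of $V$ nearly agree wherever offline data are plentiful. A large exposure therefore points to target comparisons that the offline data miss. The power $b$ acts like an exponential weight with learning rate $b/S$, which lets the rule adapt to the unknown constant $C^\star$.

## 5 THEORETICAL ANALYSIS

We define the best achievable coverage constant, show that the exposure rule attains the corresponding error, and prove a matching lower bound. Proofs are in Appendix A.

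**Assumption 1 (Candidate pools).** *The distributions $P_t,\rho_t$ are arbitrary functions of the history before round $t$. Given that history, the candidates are i.i.d. from $P_t$. Separate probes, if used, are i.i.d. from $\rho_t$ and independent of the pool.*

**Assumption 2 (Label model and realizability).** *There is $p^\star\in\mathcal P$ such that each label, given its comparison $z$ and everything observed earlier, is $\mathrm{Bern}(p^\star(z))$.*

**Assumption 3 (Finite complexity).** *For every $p\in\mathcal P$ there is $f\in F$ with $e^{-1/n}f(y|z)\le p(y|z)\le e^{1/n}f(y|z)$ for all $y,z$.*

Anonymous (2026) assume that the logits have sup-norm $\eta$-covers of size $(C_0/\eta)^{d_{\rm eff}}$. Since the log-sigmoid is 1-Lipschitz, this gives Assumption 3 with $b\le d_{\rm eff}\log(C_0n)+\log(8/\delta)$. A finite class satisfies Assumption 3 with $F=\mathcal P$, even when labels are noiseless.

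**The known benchmark.** For an arbitrary rule $U$, let $\rho^U$ be the average, over all $n$ labeled comparisons, of the conditional law of each given the history preceding it. As in Anonymous (2026), $C_{\rm cov}(U)$ is a constant with $\rho_{\rm on}\le C_{\rm cov}(U)\rho^U$ almost surely.

**Proposition 1 (Standard fast rate).** *Under Assumptions 2–3, every rule $U$ satisfies $\mathrm{err}(\hat p)\le9\,C_{\rm cov}(U)\,b/n$ with probability at least $1-\delta$. Here $\rho_{\rm on}$ may be any data-dependent distribution.*

**The best achievable coverage.** For a function $a$ with values in $[0,1]$, put

$$\mathrm{Cap}_t(a)=\int_0^1\min\{1,\,rP_t(a>v)\}\,dv,\qquad I_t(a)=n_{\rm off}\,\rho_{\rm off}(a)+n_{\rm on}\,\mathrm{Cap}_t(a).$$

Let $C^\star$ be the least constant $C$ such that, almost surely,

$$n\,\rho_t(a)\le C\,\big(b+I_t(a)\big)\tag{2}$$

for all $t$ and all such $a$. Define $C^\star_F$ in the same way, but require (2) only for $a\equiv1$ and for convex combinations of the $a_{fg}$ with $f,g\in F$. Then

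$$\frac n{n+b}\le C^\star_F\le C^\star\le\frac nb.$$

Both sides of (2) are integrals over the level sets of $a$, so indicators suffice in the definition of $C^\star$. For fixed distributions this gives

$$C^\star=\sup_A\frac{n\,\rho_{\rm on}(A)}{b+I(A)},\qquad I(A)=n_{\rm off}\,\rho_{\rm off}(A)+n_{\rm on}\min\{1,rP(A)\}.\tag{3}$$

The quantity $I(A)$ bounds the expected number of labels that any rule can place in $A$.

**Lemma 1 (No rule has better coverage).** *For fixed distributions, $C^\star\le C_{\rm cov}(U)$ for every rule $U$. Moreover, $C_F^\star\le C$ whenever $C\ge1$ and some rule satisfies $\rho_{\rm on}(a_{fg})\le C\rho^U(a_{fg})$ almost surely for all $f,g\in F$.*

The next lemma is the main step. We state it for a slightly more general update, which selects the $k$ highest-scoring members of a block and adds their *average* disagreement to $H$. Section 4 has $k=1$. Let $\mathrm{Top}_i(a)$ be the conditional expectation, given the past, of the average of the $k$ largest values of $a$ on block $i$. A subscript $i$ on $\rho$, $P$ or $\mathrm{Cap}$ refers to the round containing block $i$.

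**Lemma 2 (Evidence controls exposure).** *Condition on the offline data, and run the update for $J\ge b$ blocks whose probes are conditionally i.i.d. from $\rho_i$. Suppose there is a constant $\lambda\in(0,1]$ such that, almost surely,*

$$36\,\lambda u\,\rho_i(a)\le\frac{15b}{J}+3\,\mathrm{Top}_i(a)\tag{4}$$

*for all $i$ and all $a\in\mathrm{conv}\{a_{fg}:f,g\in V\}$. Then, with probability at least $1-e^{-b}$,*

$$S_J(f,g)\le\frac b\lambda\exp\Big(7+\frac{H_J(f,g)}b\Big)\qquad\text{for all }f,g\in V.$$

The constant $\lambda$ appears only in the analysis.

**Theorem 1 (Preference error at the best achievable coverage).** *Under Assumptions 1–3, the exposure rule satisfies, with probability at least $1-\delta$,*

$$\mathbb E_{z\sim\rho_{\rm on}}|\hat p(z)-p^\star(z)|^2\le c\,C_F^\star\,\frac bn\le c\,C^\star\,\frac bn,$$

*where $c\le10^7$ is an absolute constant. For fixed distributions, the bound is at most $c\,\inf_UC_{\rm cov}(U)\,b/n$.*

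**What Theorem 1 guarantees.** The theorem assumes nothing about the coverage that our own rule produces. It can be informative when every $C_{\rm cov}(U)$ is infinite, because a set $A$ with $I(A)=0$ contributes only $\rho_{\rm on}(A)$ to the supremum defining $C^\star b/n$. Proposition 1 also continues to apply to our rule.

Under their boundedness, occupancy-transfer and optimization assumptions, Anonymous (2026, proof of Corollary 2) bound the policy suboptimality by $2C_{\rm occ}\kappa_B\sqrt{\mathrm{err}(\hat p)}/(1-\gamma)+\epsilon_{\rm opt}$, in their notation. Theorem 1 thus replaces their factor $(C_{\rm cov}(U)^2b/n)^{1/4}$ by $(C^\star b/n)^{1/2}$.

**Corollary 1 (Online query complexity).** *Let the distributions be fixed, put $m=cb/\epsilon^2$, and let $R=(m\rho_{\rm on}-n_{\rm off}\rho_{\rm off})_+$ be the offline deficit. If $R$ has total mass at most $n_{\rm on}$ and $R\le rn_{\rm on}P$, then the exposure rule has $\mathrm{err}(\hat p)\le\epsilon^2$ with probability at least $1-\delta$.*

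Indeed, these conditions give $m\rho_{\rm on}(A)\le I(A)$ for every $A$, so $C^\star\le n/m$. The online budget only has to cover the deficit, which the rule never estimates.

**Theorem 2 (Matching lower bound).** *Fix any $\rho_{\rm off}$, $P$, atomless $\rho_{\rm on}$, label budgets and pool size. Let $M\ge2$ and $\delta\le1/8$. There is a class of at most $M$ preference functions, with values in $[1/4,3/4]$, such that every query rule and every estimator $\tilde p$ satisfy*

$$\Pr\Big(\mathrm{err}(\tilde p)\ge\frac{C^\star b}{4096\,n}\Big)>\delta$$

*for some $p^\star$ in the class. This holds even if the learner knows the three distributions, sees all pools in advance, and spreads its $n_{\rm on}$ labels freely among them.*

Hence the minimax error over classes of size $M$ is, up to absolute constants,

$$\sup_A\ \frac{b\,\rho_{\rm on}(A)}{b+n_{\rm off}\,\rho_{\rm off}(A)+n_{\rm on}\min\{1,rP(A)\}}.$$

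Taking $M=2^{\lfloor d_{\rm eff}\rfloor}$ shows that Theorem 1 is tight up to $\log(C_0n)$ under the parametric covering assumption with $C_0\ge2$. When all comparisons share one reference segment, the hard class consists of BT models with bounded utilities.

**Comparison with random querying.** Let $r>1$ and let $P=\rho_{\rm on}$ be atomless. Choose a set $B$ with $P(B)=1/r$, and take $\rho_{\rm off}=P(\cdot\,|\,B^c)$ and $n_{\rm off}\ge rn_{\rm on}$. Then

$$I(A)\ge n_{\rm off}P(A\setminus B)+rn_{\rm on}P(A\cap B)\ge rn_{\rm on}P(A),$$

so the exposure rule has error at most $cb/(rn_{\rm on})$.

Random querying places only $n_{\rm on}/r$ labels in $B$ on average. If $n_{\rm on}\ge rd$, there is a class of $2^d$ models on which it has error at least $d/(512n_{\rm on})$ with probability at least $1/7$, whatever the estimator (Appendix A.6). At constant confidence, the errors themselves therefore differ by a factor of order $N_c/K$. This holds however small the online share of the labels is.

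**Dependent candidates.** Candidates cut from the same rollout need not be independent. A plain top-$K$ rule handles this case.

**Proposition 2 (Arbitrary pools).** *Let each pool have an arbitrary joint law given the past, and keep the remaining assumptions. Use separate probes, treat the whole pool as one block, and take $k=K$. Define $C^\star$ and $C^\star_F$ with $\mathrm{Top}_t$ in place of $\mathrm{Cap}_t$. Then $\mathrm{err}(\hat p)\le cK\,C_F^\star\,b/n$ with probability at least $1-\delta$. Lemma 1 remains valid when the joint law and the target are fixed.*

**Scope.** The rule uses samples from the target, and under drift it pays for the worst round in (2). In the on-policy case of Theorem 1, this constant never exceeds $n/n_{\rm on}$, since $\mathrm{Cap}_t(a)\ge P_t(a)$. The next result shows that the comparison with all rules fails if the target is hidden or the pools drift.

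**Proposition 3 (Two obstructions).** *Let $K=1$, $N_c=r\ge2$ and $n_{\rm off}=0$, and let $n\ge r^2$ be a multiple of $r$. On the comparisons $\{1,\dots,r\}$, consider either of the following families of environments indexed by $j$.*

*(a) The candidates are uniform, $\rho_{\rm on}$ is the point mass at $j$, and no probes are given.*

*(b) The target is uniform and known. The candidates are uniform for the first $n/r$ rounds, and uniform on the complement of $j$ afterwards.*

*In each environment some rule has $C_{\rm cov}\le2$. Yet each family has a class of $r+1$ models on which any learner not told $j$ has error at least $r/(32n)$ with probability at least $1/4$, for some $j$ and $p^\star$.*

By Proposition 1, the informed rule has error $O((\log r)/n)$ at constant confidence.

## 6 CONCLUSION

For fixed distributions, the coverage constant of a query rule can be replaced by the explicit constant (3). A greedy rule attains the resulting error without knowing the distributions, and Theorem 2 shows that this error is optimal in the worst case over classes of a given size.

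## 7 LIMITATIONS

The score (1) sums over pairs in a cover, so the result is statistical and gives no efficient algorithm for neural rewards. The constant $c$ is not optimized, and we report no experiments. We assume realizability and prove no coverage guarantee for APOLLO's own score. Under drift, Theorem 1 concerns the average target. A final-policy distribution with density at most $D$ relative to that average costs a further factor $D$.

## APPENDIX

## A MISSING PROOFS

### A.1 Preliminaries

We repeatedly use $e^{-v}\le1-v/2$ and $e^v\le1+2v$ for $v\in[0,1]$.

Let $f^\circ,\hat f\in F$ approximate $p^\star,\hat p$ as in Assumption 3, and write $a_f=a_{ff^\circ}$. Let $\Lambda_{\rm off}(f)$ and $\Lambda_{\rm on}(f)$ be the sums of $\log(f(y|z)/f^\circ(y|z))$ over the offline and online labels, respectively. The denominators are almost surely positive, and $\log0=-\infty$.

**(F1) Discretization.** The likelihood of $\hat p$ is at least that of $f^\circ$, and replacing $\hat p$ by $\hat f$ loses at most a factor $e$. Hence

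$$\Lambda_{\rm off}(\hat f)+\Lambda_{\rm on}(\hat f)\ge-1.$$

Both $|\hat p-\hat f|$ and $|p^\star-f^\circ|$ are at most $1/n$. The standard Hellinger inequalities give $|f-g|^2\le2a_{fg}$ and $a_{fg}\le2a_f+2a_g$. In particular,

$$\mathrm{err}(\hat p)\le4\rho_{\rm on}(a_{\hat f})+8/n^2.$$

**(F2) One label.** For $y\sim\mathrm{Bern}(p^\star(z))$ and $f\in F$,

$$\mathbb E\sqrt{f(y|z)/f^\circ(y|z)}\le e^{1/n}\big(1-a_f(z)\big).$$

This is at most $e^{1/n-a_f(z)}$. Its average over $z\sim q$ is at most $e^{1/n-q(a_f)}$.

**(F3) Best of a block.** Under Assumption 1 and with $k=1$, we have $\mathrm{Top}_i(a)\ge\mathrm{Cap}_i(a)/3$. Indeed, with $L=\lfloor r\rfloor\ge r/2$ and $w=P_i(a>v)$, the block maximum exceeds $v$ with probability

$$1-(1-w)^L\ge\frac{Lw}{1+Lw}\ge\frac{rw}{2+rw}\ge\frac13\min\{1,rw\}.$$

Integrating over $v$ gives the claim.

### A.2 Proof of Proposition 1

Applying the averaged form of (F2) to each label in turn shows that

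$$\mathbb E\exp\Big(\tfrac12\Lambda_{\rm off}(f)+\tfrac12\Lambda_{\rm on}(f)+n\rho^U(a_f)\Big)\le e.$$

By Markov's inequality and a union bound, the exponent is at most $b$ for all $f\in F$, except with probability $eMe^{-b}\le\delta$. Then (F1) gives $n\rho^U(a_{\hat f})\le b+1/2$. Since $b\ge2$ and $C_{\rm cov}(U)\ge1$,

$$\mathrm{err}(\hat p)\le4C_{\rm cov}(U)\frac{b+1/2}n+\frac8{n^2}\le9C_{\rm cov}(U)\frac bn.\qquad\square$$

### A.3 Proof of Lemma 1

The number of online labels in a set $A$ is at most $n_{\rm on}$. It is also at most the number of candidates in $A$, whose mean is $rn_{\rm on}P(A)$. Thus the expected total number of labels in $A$ is at most $I(A)$.

This expectation equals $n\,\mathbb E\rho^U(A)$. Integrating over level sets gives $n\,\mathbb E\rho^U(a)\le I(a)$ for every $a$ with values in $[0,1]$. If $\rho_{\rm on}(a)\le C\rho^U(a)$ almost surely, taking expectations yields (2) for that $a$. The hypothesis is preserved by convex combinations, and it holds for $a\equiv1$ when $C\ge1$. Both claims follow. $\square$

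### A.4 Proof of Lemma 2

Write $\mathbb E_i$ for expectation given everything before block $i$, including the distributions in force but excluding that block and its probes. Put

$$s=b/\lambda,\qquad W_i(f,g)=S_i(f,g)^be^{-H_i(f,g)},\qquad\Psi_i=\sum_{f,g\in V}W_i(f,g).$$

Then $\Psi_0=0$. Let $x_i(a)=\lambda u\rho_i(a)$. By (4) and $J\ge b$, we have $x_i(a)\le1/2$ on the convex hull in the statement.

In Steps 1–3 we fix a pair $(f,g)$, drop it from the notation, and write $a=a_{fg}$ and $X_i=S_i-S_{i-1}$.

*Step 1 (probe moments).* The probes are conditionally i.i.d. and $\lambda a\in[0,1]$. Therefore

$$\mathbb E_i[e^{\lambda X_i}-1]\le e^{2x_i(a)}-1\le4x_i(a),\tag{5}$$

$$\mathbb E_i\min\{1,\lambda X_i\}\ge1-\mathbb E_ie^{-\lambda X_i}\ge1-e^{-x_i(a)/2}\ge x_i(a)/4.\tag{6}$$

*Step 2 (blocks with small exposure).* Let $\chi_i=\mathbf 1\{S_{i-1}<s\}$. The indices with $\chi_i=1$ form an initial segment, and the $X_i$ over all but the last of them sum to less than $s$. Hence $\sum_i\chi_i\min\{1,\lambda X_i\}\le b+1$. Since $\chi_i$ is determined by the past, (6) gives

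$$\mathbb E\sum_{i=1}^J\chi_i\,x_i(a)\le4(b+1).\tag{7}$$

*Step 3 (change in one weight).* If $S\ge s$, then

$$(S+X)^b-S^b\le S^b(e^{\lambda X}-1).$$

If $S<s$, convexity of $v\mapsto v^b$ gives

$$(S+X)^b-S^b\le(s+X)^b-s^b\le s^b(e^{\lambda X}-1).$$

Now write $W_i=W_{i-1}e^{-(H_i-H_{i-1})}+(S_i^b-S_{i-1}^b)e^{-H_i}$. Since $H_i-H_{i-1}\in[0,1]$ and $H_{i-1}\ge0$,

$$W_i\le W_{i-1}-\tfrac12W_{i-1}(H_i-H_{i-1})+(W_{i-1}+s^b\chi_i)(e^{\lambda X_i}-1).\tag{8}$$

The query and the probes appear in separate terms of (8), so they need not be independent of each other.

*Step 4 (the greedy choice).* Suppose $\Psi_{i-1}>0$. Then $\bar a=U_i/\Psi_{i-1}$ is a convex combination of the $a_{fg}$ with $f,g\in V$, and it is determined by the past. The rule selects its $k$ largest values, so

$$\mathbb E_i\sum_{f,g\in V}W_{i-1}(f,g)\big(H_i(f,g)-H_{i-1}(f,g)\big)=\Psi_{i-1}\mathrm{Top}_i(\bar a).$$

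By (4), $4x_i(\bar a)\le2b/J+\mathrm{Top}_i(\bar a)/2$. When we sum (8) over pairs and apply (5), the terms in $\mathrm{Top}_i(\bar a)$ cancel:

$$\mathbb E_i\Psi_i\le\Big(1+\frac{2b}J\Big)\Psi_{i-1}+4s^b\sum_{f,g\in V}\chi_i(f,g)\,x_i(a_{fg}).$$

If $\Psi_{i-1}=0$, the same inequality follows directly from (5) and (8).

*Step 5 (conclusion).* Iterate this inequality and use (7). Since $|V|^2\le e^{2b}$, and $16(b+1)\le e^{2b}$ for $b\ge2$,

$$\mathbb E\Psi_J\le e^{2b}\cdot16(b+1)\,|V|^2s^b\le e^{6b}s^b.$$

By Markov's inequality, $\Psi_J\le e^{7b}s^b$ with probability at least $1-e^{-b}$. On that event, $S_J^be^{-H_J}\le e^{7b}s^b$ for every pair in $V$. Taking $b$-th roots proves the lemma. $\square$

### A.5 Proofs of Theorem 1 and Proposition 2

Put $m=n/C_F^\star\le n+b$. For Theorem 1, let $J=n_{\rm on}$.

*Step 1 (three events).* Consider the following inequalities, each required for all $f\in F$:

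$$\tfrac12\Lambda_{\rm off}(f)+n_{\rm off}\,\rho_{\rm off}(a_f)\le b,\tag{9}$$

$$\tfrac12\Lambda_{\rm on}(f)+\sum_{\text{online queries }z}a_f(z)\le b,\tag{10}$$

$$\frac u2\sum_{i=1}^J\rho_i(a_f)-S_J(f,f^\circ)\le b.\tag{11}$$

By (F2) and successive conditioning, the exponentials of the left sides of (9) and (10) have mean at most $e$. For (11), the increment $X_i$ of $S_i(f,f^\circ)$ satisfies $\mathbb E_ie^{-X_i}\le e^{-u\rho_i(a_f)/2}$, so the exponential has mean at most $1$. All three events therefore hold except with probability $(2e+1)Me^{-b}$.

*Step 2 (the offline filter).* On (9), $\Lambda_{\rm off}(f)\le2b$ for all $f$, while $\Lambda_{\rm off}(f^\circ)=0$. Thus $f^\circ\in V$.

Every $f\in V$ has $\Lambda_{\rm off}(f)\ge-5b$, so (9) gives $n_{\rm off}\rho_{\rm off}(a_f)\le7b/2$. By (F1), $n_{\rm off}\rho_{\rm off}(a_{fg})\le14b$ for all $f,g\in V$. Substituting into (2),

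$$m\,\rho_i(a)\le15b+n_{\rm on}\mathrm{Cap}_i(a)\qquad\text{for all }i\text{ and }a\in\mathrm{conv}\{a_{fg}:f,g\in V\}.\tag{12}$$

This step uses only (9), which depends on the offline data alone.

*Step 3 (the estimator has little evidence against it).* On (9) and (10), both $\Lambda_{\rm off}(\hat f)$ and $\Lambda_{\rm on}(\hat f)$ are at most $2b$. Their sum is at least $-1$, so both are at least $-3b$. Consequently $\hat f\in V$, and (10) gives

$$H_J(\hat f,f^\circ)\le3b.\tag{13}$$

*Step 4 (cases settled by the offline data).* Set $\lambda=m/(36un_{\rm on})$.

If $n_{\rm on}<b$, then (12) gives $m\rho_i(a_{\hat f})\le16b$ for every $i$.

Suppose next that $n_{\rm on}\ge b$ and $\lambda>1$. With separate probes this is impossible, because $un_{\rm on}\ge n$ and $m\le2n$. With on-policy probes, $u\ge r/2$ implies $rn_{\rm on}<m/18$. Since $\mathrm{Cap}_i(a)\le rP_i(a)=r\rho_i(a)$, inequality (12) again gives $m\rho_i(a_{\hat f})\le16b$.

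*Step 5 (the remaining case).* Let $n_{\rm on}\ge b$ and $\lambda\le1$. For every offline sample satisfying (9), inequality (12) and (F3) imply (4). Outside a further event of probability $e^{-b}$, Lemma 2 and (13) give $S_J(\hat f,f^\circ)\le e^{10}b/\lambda$. By (11),

$$uJ\,\rho_{\rm on}(a_{\hat f})\le2(e^{10}+1)\frac b\lambda,\qquad\text{so}\qquad\rho_{\rm on}(a_{\hat f})\le72(e^{10}+1)\,\frac{n_{\rm on}}J\cdot\frac bm.\tag{14}$$

The total failure probability is at most $(2e+2)Me^{-b}\le\delta$. Finally, $b/m\ge b/(n+b)\ge2/(3n)$, so $8/n^2\le12b/m$. In all cases, (F1) yields

$$\mathrm{err}(\hat p)\le\big(288(e^{10}+1)+12\big)\frac bm\le10^7\,C_F^\star\,\frac bn.$$

Together with Lemma 1, this proves Theorem 1. $\square$

*Proof of Proposition 2.* Take $J=T$. Steps 1–3 hold with $\mathrm{Top}_i$ in place of $\mathrm{Cap}_i$. In particular (13) holds, because $H_J$ is now $1/K$ times the sum in (10).

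If $T<b$, then (12) gives $m\rho_i(a_{\hat f})\le15b+KT\le16Kb$. Otherwise $m\le2n$, so $\lambda=m/(36un_{\rm on})\le1$. Since $n_{\rm on}\ge J$, inequality (12) implies (4). We obtain (14) with $n_{\rm on}/J=K$, and (F1) gives the claimed error.

The $K$ queries of any rule contribute at most $K\,\mathrm{Top}_t(a)$ per round, in expectation, to the sum of $a$ over labeled comparisons. Thus $n\,\mathbb E\rho^U(a)\le I(a)$ for a fixed joint law, and Lemma 1 follows as in Appendix A.3. $\square$

### A.6 Proof of Theorem 2

We use Assouad's method and two standard inequalities (Tsybakov, 2009, Chapter 2). Pinsker's inequality is $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. The Bretagnolle–Huber inequality says that any test between two laws errs with probability at least $e^{-\mathrm{KL}}/4$ under one of them.

*Step 1 (construction).* For $\beta>0$ let

$$\Gamma(\beta)=\sup_A\frac{\beta\rho_{\rm on}(A)}{\beta+I(A)}.$$

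Then $\Gamma(b)=C^\star b/n$, the function $\Gamma$ is nondecreasing, and $\Gamma(8\beta)\le8\Gamma(\beta)$. Put $d=\lfloor\log_2M\rfloor$, $\ell=\frac14\log(1/\delta)$ and $\beta=\max\{d,\ell\}$. Since $b\le4d+4\ell\le8\beta$, we have $\Gamma(\beta)\ge\Gamma(b)/8$.

Choose $A$ attaining at least half of $\Gamma(\beta)$, and set

$$\kappa^2=\frac{\beta}{8(\beta+I(A))}\le\frac18.$$

Then $\kappa^2\rho_{\rm on}(A)\ge\Gamma(b)/128$.

Let $D=d$ if $d\ge\ell$, and $D=1$ otherwise. As $\rho_{\rm on}$ is atomless, $A$ splits into sets $A_1,\dots,A_D$ of equal $\rho_{\rm on}$-mass. For $v\in\{\pm1\}^D$, let $p_v=(1+\kappa v_j)/2$ on $A_j$ and $p_v=1/2$ outside $A$. This class has at most $M$ members.

*Step 2 (reduction to signs).* Let $\hat v_j$ be the sign of $\int_{A_j}(\tilde p-1/2)\,d\rho_{\rm on}$, breaking ties arbitrarily. Let $Y$ be the fraction of indices with $\hat v_j\ne v_j$. On each such $A_j$, the mean of $\tilde p$ is at least $\kappa/2$ from $p_v$. Jensen's inequality gives

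$$\mathrm{err}(\tilde p)\ge\tfrac14Y\kappa^2\rho_{\rm on}(A)\ge Y\,\Gamma(b)/512.\tag{15}$$

*Step 3 (information).* Let $\mathbb P_v$ be the law of everything the learner observes under $p_v$. Let $N_j$ count all labels in $A_j$, and let $v^j$ be $v$ with its $j$-th sign flipped. The counting argument of Appendix A.3 also applies to a learner who sees all pools in advance, so $\sum_j\mathbb E_vN_j\le I(A)$.

Only the labels in $A_j$ have different conditional laws under $v$ and $v^j$. The chain rule therefore gives

$$\mathrm{KL}(\mathbb P_v\|\mathbb P_{v^j})=\kappa\log\frac{1+\kappa}{1-\kappa}\cdot\mathbb E_vN_j\le4\kappa^2\,\mathbb E_vN_j.$$

Hence $\sum_j\mathrm{KL}(\mathbb P_v\|\mathbb P_{v^j})\le\beta/2$ for every $v$.

*Step 4 (conclusion).* Suppose $d\ge\ell$, and draw $v$ uniformly. The average of these divergences over $v$ and $j$ is at most $1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. Thus $\mathbb EY\ge\frac12(1-\frac12)=\frac14$. Since $Y\le1$, some $v$ has $\mathbb P_v(Y\ge1/8)\ge1/7>\delta$.

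Suppose instead that $d<\ell$. Then $D=1$, and some $v$ has

$$\mathbb P_v(Y=1)\ge e^{-\ell}/4=\delta^{1/4}/4>\delta,$$

because $\delta\le1/8$. In both cases, (15) proves the theorem. $\square$

**The random-querying example.** Repeat the construction with $A=B$ and $\beta=D=d$. Replace $I(A)$ by $n_{\rm on}/r$, the expected number of labels in $B$ under random querying. Steps 2–4 give, for some $v$ and with probability at least $1/7$,

$$\mathrm{err}(\tilde p)\ge\frac{\kappa^2}{32r}=\frac d{256(rd+n_{\rm on})}\ge\frac d{512\,n_{\rm on}}.$$

### A.7 Proof of Proposition 3

*Informed rules.* A uniform pool contains $j$ with probability $1-(1-1/r)^r\ge1/2$. In (a), query $j$ whenever it appears, so that $\rho^U(j)\ge1/2$. In (b), do this for the first $n/r$ rounds and query at random afterwards. Then $\rho^U(j)\ge1/(2r)$, and every other comparison has mass at least $(1-1/r)/(r-1)=1/r$. In both cases $C_{\rm cov}\le2$.

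*Uninformed learners.* Let $f_0\equiv1/2$ and $f_j(z)=(1+\kappa\mathbf 1\{z=j\})/2$. Take $\kappa^2=r/(2n)$ in (a) and $\kappa^2=r^2/(2n)$ in (b). In both cases $\kappa^2\le1/2$.

Suppose the labels follow $f_0$. In (a), the learner's observations do not depend on $j$, so some $j$ receives at most $n/r$ labels in expectation. In (b), the first $n/r$ rounds do not depend on $j$, and $j$ is unavailable afterwards. Hence some $j$ receives at most $n/r^2$ labels in expectation in its own environment.

Fix that environment. Each label at $j$ contributes $-\frac12\log(1-\kappa^2)\le\kappa^2$ to the divergence between the observations under $f_0$ and under $f_j$. The total divergence is at most $1/2$, so the total variation distance is at most $1/2$.

Under one of these two models, therefore, $|\tilde p(j)-p^\star(j)|\ge\kappa/4$ with probability at least $1/4$. The error is then at least $\rho_{\rm on}(j)\kappa^2/16=r/(32n)$ in both families. $\square$
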